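# When weighted sums find almost every efficient solution: a sharp criterion for uniformly convex problems with countably many scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncertain multiobjective optimization problems with countably many scenarios, bounded trajectories, and a convex decision set in $\mathbb R^n$, $n\ge2$. The objectives are assumed to share a modulus of convexity $t^{p(t)}$, with $p$ nonincreasing. We prove that Lebesgue almost every efficient solution of every such problem minimizes a weighted sum of at most $n+1$ scenarios if and only if $\int_0^1 p(t)^{1-n}\,dt/t=\infty$. The positive part needs no differentiability and allows the ordering cone to depend on the scenario. When the integral converges, we construct a smooth problem on a simplex in which all but an arbitrarily small fraction of the decisions are efficient and yet minimize no weighted sum. These decisions are also missed by scalarizations with Banach–Mazur limits, and they are inefficient for every finite set of scenarios.

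**Key words.** uncertainty, multiobjective optimization, efficient solution, linear scalarization, uniform convexity, scenario approximation, Nikodym set

**MSC codes.** 90C29, 90C17, 90C25, 28A75

## 1. Introduction

In the vector approach to optimization under uncertainty, a decision is discarded when another one is at least as good in every scenario and better in some scenario (see [4, 11]). The standard way to compute the remaining decisions, called efficient, is to minimize weighted sums. For strictly convex problems with finitely many objectives and scenarios this method finds all of them. If there are $n$ decision variables, $n+1$ terms suffice for each solution (see [20]).

With infinitely many scenarios the method is no longer complete. Engau and Sigler [4] showed that summable weights give sufficient conditions for efficiency. Gutiérrez and Hernández [7] extended these conditions to scenario-dependent cones, showed that they are not necessary, and proposed adding a Banach–Mazur limit to the weighted sum. Example 3.3 below shows that even this larger family can miss an efficient solution. In statistical decision theory, completeness is recovered with arbitrary finitely additive priors [18] or nonstandard priors [3].

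These results do not tell us how much is lost by using ordinary weights, or by keeping finitely many scenarios. Theorems of Arrow–Barankin–Blackwell type [1] give density of the weighted sum solutions, but a dense set can have small volume. The description of the boundary of Pareto critical sets in [6], the sampling estimates in [2], and the results for almost every weight in [12] concern finitely many objectives. We know of no earlier result on the measure of the set of efficient solutions that weighted sums miss when there are infinitely many scenarios.

In this paper we decide when that set is null, for problems with bounded trajectories on convex subsets of $\mathbb R^n$, $n\ge2$. Suppose that the objectives share a modulus of convexity $t^{p(t)}$, with $p$ nonincreasing. Theorem 4.9 states that weighted sums of $n+1$ scenarios find almost every efficient solution of every such problem exactly when

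$$\int_0^1\frac{dt}{t\,p(t)^{n-1}}=\infty. \tag{1.1}$$

This covers every modulus of power type. For $p(t)=2+\log^\beta(1/t)$, $\beta>0$, it holds if and only if $\beta\le 1/(n-1)$. If (1.1) fails, the missed solutions can fill all but an arbitrarily small part of the decision set (Theorem 4.5). This happens already in the plane, with one $C^\infty$ strongly convex objective per scenario, the constant of strong convexity depending on the scenario. All these statements refer to Lebesgue measure in the decision space, so they give no information when the efficient set is itself null.

Two ideas come from geometric analysis. The counterexample rests on a set of positive measure whose points are accessible by rays, a phenomenon discovered by Nikodym [15], and our subdivision is modeled on Perron's trees [16]. In the positive part we count dilates of disjoint cells, as is done in the study of boundaries of domains by Jones and Makarov [9], Koskela and Rohde [13], Jones and Smirnov [10], and Nieminen [14]. Integral tests similar to (1.1) occur in [9, 14]. Those arguments use balls or cubes, whereas our cells can have arbitrary eccentricity and direction.

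Section 2 contains the setting, and section 3 the basic properties of the efficient set. In section 4 we prove that (1.1) is necessary and then that it is sufficient. Section 5 gives applications to finite scenario approximations and to strictly positive weights.

## 2. Preliminaries

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, and $|A|$ is the Lebesgue outer measure of $A$. The letter $C$ denotes positive constants that depend only on $n$ and may change from line to line.

Let $X\subseteq\mathbb R^n$ be convex with nonempty interior, and let $D_k\subset\mathbb R^m$, $k\in\mathbb N$, be nontrivial pointed convex cones, with positive polar cones $D_k^+$. As in [7], we consider the problem

$$\text{(UP)}\qquad D_k\text{-Minimize } f(x,k)\ \text{ subject to } x\in X,$$

where $f:X\times\mathbb N\to\mathbb R^m$ and **each trajectory $f^x:=f(x,\cdot)$ is bounded**. Put
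$$P:=\{y\in\ell_\infty^m: y(k)\in D_k\text{ for all }k\}.$$
A point $a\in X$ belongs to $\mathrm{SE}(P)$, $\mathrm E(P)$, or $\mathrm{WE}(P)$ if there is no $x\in X\setminus\{a\}$ with $f^a-f^x$ in $P$, $P\setminus\{0\}$, or $\operatorname{int}P$, respectively. These are the strict efficient, efficient, and weakly efficient solutions. We write $E:=\mathrm E(P)$, and $E^{(r)}$ denotes the efficient set when only the scenarios $1,\dots,r$ are kept.

A *weight* is a sequence $\xi=(\xi_k)$ with $\xi_k\in D_k^+$ and $\sum_k\|\xi_k\|<\infty$. It defines
$$\Phi_\xi(x):=\sum_{k=1}^\infty\langle\xi_k,f(x,k)\rangle .$$
Let $W$ be the set of points that minimize some $\Phi_\xi$, $\xi\neq0$, over $X$. Let $W_{n+1}$ be the subset obtained from weights with at most $n+1$ nonzero terms. Finally, let $W_{\mathbb L}$ be the set of minimizers of the scalarizations of [7],
$$\Phi_\xi(x)+\langle\alpha,\mathbb L\mathrm{im}(f^x)\rangle,\qquad \alpha\in\mathbb L\mathrm{im}(P)^+,\quad(\xi,\alpha)\ne(0,0).$$
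Here each component of $\mathbb L\mathrm{im}$ is a Banach–Mazur limit, that is, a positive, normalized, shift-invariant linear functional on $\ell_\infty$. Clearly $W_{n+1}\subseteq W\subseteq W_{\mathbb L}$.

Convexity is expressed through the family
$$\mathcal G:=\{\langle\zeta,f(\cdot,k)\rangle: k\in\mathbb N,\ \zeta\in D_k^+,\ \|\zeta\|=1\}.$$
From now on, $p:(0,1]\to[2,\infty)$ is a nonincreasing function.

**Definition 2.1.** *Problem* (UP) *is of type $p$ if every $g\in\mathcal G$ is convex and, for each compact set $K\subseteq X$, there exists $c>0$ such that*
$$\frac{g(x)+g(y)}2-g\Big(\frac{x+y}2\Big)\ge c\,t^{p(t)} \tag{2.1}$$
*for all $g\in\mathcal G$ and all $x,y\in K$ with $t:=\|x-y\|\in(0,1]$.*

We use three standard facts.

- (F1) A pointwise bounded family of convex functions on an open convex set is equi-Lipschitz on compact subsets [17, Theorem 10.6].
- (F2) The directional derivative $g'(x;d)$ of a finite convex function on an open convex set is upper semicontinuous in $(x,d)$ [17, Corollary 24.5.1].
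- (F3) If $A\subset\mathbb R^n$ is a convex body with centroid $c_A$, then $c_A-A\subseteq n(A-c_A)$ [19, section 2.3]. Hence $A-A\subseteq(n+1)(A-c_A)$.

## 3. Efficient solutions

Write $x\preceq z$ if $g(x)\le g(z)$ for all $g\in\mathcal G$, and put $L(z):=\{x\in X:x\preceq z\}$. In this section (UP) is of type $p$, so each $L(z)$ is convex.

**Lemma 3.1.** *We have*
$$\mathrm{SE}(P)=E=\mathrm{WE}(P)=\{a\in X:L(a)=\{a\}\},$$
*and $E\cap\operatorname{int}X$ is closed in $\operatorname{int}X$. Moreover, $W\subseteq E$, $E^{(r)}\subseteq E^{(r+1)}\subseteq E$, and $W_{n+1}\subseteq\bigcup_rE^{(r)}$.*

*Proof.* If $L(a)=\{a\}$, then $a\in\mathrm{SE}(P)\subseteq E\subseteq \mathrm{WE}(P)$. Otherwise there is $x\in L(a)$ with $0<\|x-a\|\le1$. By (2.1), the midpoint $x'$ of $[a,x]$ satisfies $g(x')\le g(a)-\delta$ for some $\delta>0$ and all $g\in\mathcal G$. By the bipolar theorem, the open ball of radius $\delta$ about $f(a,k)-f(x',k)$ lies in $\operatorname{int}\operatorname{cl}D_k\subseteq D_k$ for all $k$. Thus $f^a-f^{x'}\in\operatorname{int}P$ and $a\notin\mathrm{WE}(P)$. If in addition $a\in\operatorname{int}X$, then (F1) gives $x'\preceq a'$ for all $a'$ near $a$, which proves the closedness.

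The same description holds for $E^{(r)}$, so these sets increase and lie in $E$. Finally, $\Phi_\xi$ is strictly convex when $\xi\ne0$. Its minimizer is therefore unique, and so it is efficient for every set of scenarios containing the support of $\xi$. ∎

Define
$$E_0:=\{a\in E\cap\operatorname{int}X:\ \text{there is a unit vector } d \text{ with } g'(a;d)\ge0\text{ for all }g\in\mathcal G\}.$$

**Lemma 3.2.** *We have $(E\cap\operatorname{int}X)\setminus E_0=\operatorname{int}E\subseteq W_{n+1}$. In particular, $\partial E\subseteq E_0\cup\partial X$.*

*Proof.* If $a\in E_0$, then $a\preceq a+td$ for all small $t>0$, so $a\notin\operatorname{int}E$.

Now let $a\in(E\cap\operatorname{int}X)\setminus E_0$. By (F2) and compactness of the sphere, there are $g_1,\dots,g_r\in\mathcal G$ and a neighborhood $V$ of $a$ such that $\min_ig_i'(x;d)<0$ for all $x\in V$ and all unit vectors $d$. For $x\in V$ and any $v_i\in\partial g_i(x)$, this implies
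$$0\in\operatorname{int}\operatorname{conv}\{v_1,\dots,v_r\}. \tag{3.1}$$
By Carathéodory's theorem, $x$ minimizes a convex combination of at most $n+1$ of the $g_i$. Hence $V\subseteq W_{n+1}\subseteq E$. The last assertion follows from the closedness in Lemma 3.1. ∎

Boundary points of $E$ can escape all the scalarizations of section 2.

*Example* 3.3. Let $X=\mathbb R^n$, $m=1$, and $D_k=\mathbb R_+$. Put $f(x,k)=\|x-e_1/k\|^2$ if $k$ is a perfect square, and $f(x,k)=\|x-e_1\|^2$ otherwise. If $x\preceq0$, then $\|x\|^2\le2x_1/k$ for all squares $k$, so $x=0$. Thus $0\in E$.

Any $r$ consecutive integers contain at most $\sqrt r+1$ squares. By averaging $r$ shifts and letting $r\to\infty$, we see that every Banach–Mazur limit vanishes on bounded sequences supported by the squares. Hence $\mathrm{Lim}(f^x)=f(x,1)$, and so $W_{\mathbb L}=W$. Since $\partial_1f(0,k)<0$ for all $k$, we obtain $0\notin W_{\mathbb L}$.

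*Remark* 3.4. Example 3.3 shows that Theorems 4.6 and 4.7 of [7], and the necessity part of Theorem 4.12 there, do not hold as stated. The separation argument in [7] is correct. The problem lies in [7, Lemma 2.3(iii)]: the singular part of a functional on $\ell_\infty$ can be any purely finitely additive measure [8], and need not be shift invariant. We do not use those statements. Theorem 4.9 determines the types $p$ for which their conclusion always holds almost everywhere.

## 4. Almost everywhere characterization through linear scalarization

In this section, $\mu$ always denotes a power of $2$.

### 4.1. Necessary condition

We first construct a large compact subset $Z$ of the simplex
$$\Delta:=\Big\{x\in\mathbb R^n_+:\sum_ix_i\le1\Big\},$$
with a ray issuing from each of its points. Then, for each $a\in Z$, we construct a convex function that is minimized at $a$ and is nondecreasing along all these rays.

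A *cell* is an $n$-simplex $S=[z;b_1,\dots,b_n]$ with apex $z$ and base $\operatorname{conv}\{b_1,\dots,b_n\}$. We write points as $x=z+\sum_ix_i(b_i-z)$. The *height* of $x$ is $h_S(x):=\sum_ix_i$, and $\|\cdot\|_S$ is the $\ell_1$ norm in the basis $(b_i-z)$.

Let $T\ge8$ be an integer and $\tau:=1/T$. Let $c$ be the barycenter of the base, and put $z':=z+\tau(c-z)$. The *$T$-subdivision* of $S$ consists of three operations.

1. The hyperplanes $x_i=x_k$ cut $S$ into $n!$ cells $[z;c_1,\dots,c_{n-1},c]$.
2. One hyperplane cuts each of these cells into a *main piece* $[z';c_1,\dots,c_{n-1},c]$ and a *side piece* $[z;c_1,\dots,c_{n-1},z']$. The side pieces occupy the fraction $\tau$ of $S$.
3. Put $N=2n^2$ for a main piece and $N=2n^2T$ for a side piece. In barycentric coordinates $y_1,\dots,y_n$ on the base of the piece, the hyperplanes $N(y_i+\dots+y_k)\in\mathbb Z$, $1\le i\le k\le n-1$, cut this base into $N^{n-1}$ simplices of equal volume (Freudenthal's triangulation [5]). Join each of them to the apex of the piece.

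The resulting cells are the main and side *children* of $S$. We label the children and order their base vertices by a fixed rule, so that the subdivision commutes with affine maps. In operation 3 each $y_i$ varies by at most $1/N$ on a small simplex. Therefore, in any norm,
$$\operatorname{diam}(\text{base of a child})\le\frac n{2N}\operatorname{diam}(\text{base of its piece}). \tag{4.1}$$

**Lemma 4.1.** *The $T$-subdivision of $S$ has the following properties.*

(i) *Each child has the form $S\cap\{l_1\le0,\dots,l_{2n}\le0\}$, where each $l_i$ is affine, vanishes at $z$ or $z'$, and has Lipschitz constant exactly $1/8$ for $\|\cdot\|_S$. If $l_1,\dots,l_{i-1}\le0$ on some child $S''$, then $l_i$ does not change sign on $S''$.*

(ii) *Let $x$ be uniformly distributed in $S$, let $S'$ be the child containing $x$, and let $\eta$ be the $\|\cdot\|_S$-distance from $x$ to $\partial S'$. Then $\eta\le1/3$ and, for $0<s\le1$,*
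$$\mathbb P(h_S(x)\le s)=s^n,\qquad\mathbb P(\eta\le s)\le Cs^{1/n}.$$

(iii) *Fix a norm $\|\cdot\|_*$, put $R(S):=\max_i\|b_i-z\|_*$, and call $S$ narrow if its base has diameter at most $R(S)/4$. If $S$ is narrow, then so are its children, and $\mathbb E\,R(S')\le(1-\tau/2)R(S)$.*

*Proof.* (i) List first the $n-1$ inequalities that select a cell in operation 1, then the one that selects a piece, and then the $n$ inequalities given by the facets of the child through its apex. Each operation cuts the current cell by entire hyperplanes, which gives the sign property.

(ii) The formula for the height is clear, and $\eta\le1/(n+1)$. In the coordinates of $S$, the edge matrix of $S'$ has bounded entries and determinant $\pm|S'|/|S|$. By Cramer's rule, $\|\cdot\|_{S'}\le\kappa\|\cdot\|_S$, with $\kappa\le C$ for main children and $\kappa\le CT^n$ for side children. If $\eta\le s$, some barycentric coordinate of $x$ in $S'$ is at most $\kappa s$. Given $S'$, this has probability at most $\min\{1,C\kappa s\}\le C(\kappa s)^{1/n}$. Side children have total probability $1/T$, and the estimate follows.

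(iii) Write $R=R(S)$. Then $\operatorname{diam}S\le R$, and $3R/4\le\|b-z\|_*\le R$ for each point $b$ of the base. Since $b-z'=(1-\tau)(b-z)+\tau(b-c)$, a main child satisfies
$$R/2\le R(S')\le(1-3\tau/4)R.$$
By (4.1), its base has diameter at most $R/32$.

The base points of a side piece have the form $z+s(b-z)$ with $\tau\le s\le1$. Hence a side child satisfies $3\tau R/4\le R(S')\le R$, and by (4.1) its base has diameter at most $\tau R/8$. Thus all children are narrow, and $\mathbb E\,R(S')\le(1-\frac34\tau(1-\tau))R\le(1-\tau/2)R$. ∎

Suppose that we are given a nondecreasing sequence of integers $T_\mu$, defined for all large $\mu$, such that
$$8\le T_\mu\le\mu^2,\qquad\sum_\mu\mu\,T_\mu^{1-n}<\infty. \tag{4.2}$$
Fix a large $\mu_0$ and start from $S_0=\Delta=[0;e_1,\dots,e_n]$. For $\mu=\mu_0,2\mu_0,4\mu_0,\dots$, apply the $T_\mu$-subdivision to all current cells $\mu T_\mu$ times in succession. These generations form *block $\mu$*, and $J_\mu$ denotes the total number of generations when that block ends.

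Let $a\in\Delta$ lie on the boundary of no cell. It determines nested cells $S_j=S_j(a)$, with norms $\|\cdot\|_j:=\|\cdot\|_{S_j}$. Let $\tau_j$ be the value of $\tau$ used to subdivide $S_j$, and put
$$h_j:=h_{S_j}(a),\qquad\eta_j:=\operatorname{dist}_j(a,\partial S_{j+1}),\qquad Y_j:=\frac1{h_j}\log\frac1{\eta_j}.$$
Note that $Y_j\ge1/h_j\ge1$.

If $a$ is uniformly distributed in $\Delta$, the labels of the successive children are independent. The cell $S_j$ is narrow, with $R=1$, for the norm $\max\{|\sum_iv_i|,\|v\|_j/8\}$ in its own coordinates. Hence Lemma 4.1(iii) gives
$$\mathbb E\,\operatorname{diam}_jS_{j'}\le8\exp\Big(-\frac12\sum_{j\le i<j'}\tau_i\Big)\qquad(j\le j'). \tag{4.3}$$

**Lemma 4.2.** *There is $C_0=C_0(n)$ with the following property. Let $Z$ be the set of points $a$ such that, for all $j$ and all $\mu\ge\mu_0$,*

(Z1) $h_j\ge4\tau_j$ *and* $\eta_j\ge\tau_j^{n^2}$;

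(Z2) *the Euclidean diameter of $S_{J_\mu}$ is at most $e^{-\mu/4}$;*

(Z3) *the sum of the $Y_j$ over block $\mu$ is at most $C_0\mu T_\mu$.*

*Then $Z$ is a compact subset of $\operatorname{int}\Delta$, and $|\Delta\setminus Z|\to0$ as $\mu_0\to\infty$.*

*Proof.* By (Z1), $Z$ has positive distance from the boundaries of the cells of each fixed generation. All the conditions are closed within a cell, so $Z$ is compact.

Fix a block $\mu$, and write $T=T_\mu$ and $\tau=1/T$. By Lemma 4.1(ii), (Z1) fails in this block with probability at most $C\mu T^{1-n}$. By (4.3) and Markov's inequality, (Z2) fails with probability at most $8e^{-\mu/4}$.

We turn to (Z3). Lemma 4.1(ii) and Hölder's inequality with exponents $3/2$ and $3$ give $\mathbb EY_j\le C$. Put $r:=T\lceil\sqrt\mu\,\rceil$. By Markov's inequality, the last $r$ indices of the block contribute more than $\mu T$ with probability at most $C\mu^{-1/2}$. For each of the other indices define
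$$Y_j^*(a):=\inf_{x\in\operatorname{int}S_{j+r}(a)}\frac{\log\big(1/\max\{\eta_j(x),\tau^{n^2}\}\big)}{\max\{h_j(x),\tau\}} .$$
Then $0\le Y_j^*\le Y_j$, and $\mathbb E(Y_j^*)^2\le C\log^3T$ because $n\ge2$. Moreover, $Y_j^*$ depends only on the labels chosen in generations $j,\dots,j+r-1$. Thus $Y_j^*$ and $Y_{j'}^*$ are independent when $|j-j'|\ge r$, and the variance of $\sum_jY_j^*$ is at most $Cr\mu T\log^3T$. By Chebyshev's inequality, $\sum_jY_j^*\le C\mu T$ outside an event of probability at most $C\mu^{-1/2}\log^3\mu$.

By (4.3), outside an event of probability at most $8\mu T^{n^2+1}e^{-\sqrt\mu/2}$, we have $\operatorname{diam}_jS_{j+r}\le\tau^{n^2}$ for all these indices. If (Z1) also holds, then $h_j(x)\le2h_j(a)$ and $\eta_j(x)\le2\eta_j(a)$ on $S_{j+r}(a)$. Since $\eta_j\le1/3$, this gives $Y_j\le6Y_j^*$.

Thus (Z3) holds, for a suitable $C_0(n)$, outside the events listed. By (4.2), their probabilities are summable over $\mu$. ∎

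Define the *caps* $K_j(a):=\{x\in S_j(a):h_{S_j}(x)\le\tau_j\}$. Since $\tau_{j+1}\le\tau_j$ and the apex of $S_{j+1}$ has height at most $\tau_j$ in $S_j$,
$$h_{S_j}\le2\tau_j\quad\text{on }K_{j+1}(a). \tag{4.4}$$
Let $\Gamma$ be the set of pairs $(a,d)$ such that $a\in Z$, $\|d\|=1$, and the ray $a+\mathbb R_+d$ meets every $K_j(a)$.

**Lemma 4.3.** *The set $\Gamma$ is compact, and for each $a\in Z$ there is $d$ with $(a,d)\in\Gamma$.*

*Proof.* Each $K_j(a)$ is compact, does not contain $a$, and is locally constant in $a\in Z$. Hence $\Gamma$ is compact. By the finite intersection property, it suffices to show that a ray from $a$ through a point $y\in K_{j+1}$ also meets $K_j$.

If $S_{j+1}$ is a side child, then $K_{j+1}\subseteq K_j$. If it is a main child with apex $z'$, write
$$a=z'+h(b-z'),\qquad y=z'+\sigma(b'-z'),$$
with $b,b'$ in its base. Here $\sigma\le\tau_{j+1}\le h/4$. For $\lambda:=h/(h-\sigma)\le2$ we have
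$$a+\lambda(y-a)=z'+\lambda\sigma(b'-b).$$
Both $b$ and $b'$ lie in the base of $S_j$, so this point has height $\tau_j$ in $S_j$. By (4.1), $\|\lambda\sigma(b'-b)\|_j\le\tau_j/n$, while every coordinate of $z'$ equals $\tau_j/n$. The point therefore has nonnegative coordinates and lies in $K_j$. ∎

Let $\mathcal M$ be the class of convex functions $\phi:\mathbb R^n\to\mathbb R$ such that $\phi'(b;-d)\le0$ for all $(b,d)\in\Gamma$. It contains the constants. It is closed under finite maxima, and under convergent nonnegative combinations with locally summable Lipschitz constants.

**Lemma 4.4.** *There is $C_2=C_2(n)$ such that each $a\in Z$ admits a $C$-Lipschitz function $\phi_a\in\mathcal M$ with $\phi_a\ge0$, $\phi_a(a)=0$, and, for all $\mu\ge\mu_0$,*
$$\phi_a(x)\ge\delta_\mu:=e^{-C_2\mu T_\mu}\quad\text{whenever}\quad\|x-a\|\ge\rho_\mu:=2e^{-\mu/4}. \tag{4.5}$$

*Proof.* Unless another point is indicated, all cells and associated quantities are those of $a$. Put $\theta_j:=e^{-C_1Y_j}$, where $C_1=C_1(n)\ge3$ will be taken large. Then $\theta_j\le\eta_j^3\le\eta_j/8$.

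*Step 1: one inequality.* Fix $j$, and let $l$ be one of the $2n$ functions that define $S_{j+1}$ in Lemma 4.1(i). Write $h=h_{S_j}$, $v=h(a)$, $\eta=\eta_j$, and $\tau=\tau_j$. We have $l(a)\le-\eta/8$. Put $\tilde l:=l-l(a)$ if $l(a)\le-\tau$, and $\tilde l:=l$ otherwise. Define
$$\psi:=\max_{0\le s\le1}A_s,\qquad A_s:=s\,\tilde l-s^{1+v/4}(h-v).$$
The function $\psi$ is convex, nonnegative, and $2$-Lipschitz for $\|\cdot\|_j$, and $\psi(a)=0$. We claim the following.

(a) Let $(b,d)\in\Gamma$ with $b\in S_j$, and suppose that $l$ does not change sign on $S_{j+1}(b)$. Then $\psi'(b;-d)\le0$. If $l(b)>0$, then $\psi'(b;-d)\le-\theta_j\|d\|_j$.

(b) If $x\in S_j$ and $l(x)=0$, then $\psi(2x-a)\ge\theta_j$.

To prove (a), rescale $d$ so that $y:=b+d\in K_{j+1}(b)$. By (4.4) and (Z1), $h(y)\le2\tau\le\frac12\min\{v,h(b)\}$. Therefore
$$\|d\|_j\le h(b)+h(y)\le\min\{3/2,\ 3(h(b)-h(y))\}. \tag{4.6}$$
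We also have
$$\tilde l(b)\ge0\ \Longrightarrow\ \tilde l(y)\ge0. \tag{4.7}$$
Indeed, if $\tilde l=l$, this follows from the sign hypothesis, because $b$ is interior to $S_{j+1}(b)$. Otherwise $\tilde l(y)\ge\tau-|l(y)|$, and $|l(y)|\le3\tau/8$ because $l$ vanishes at $z$ or $z'$.

We now show that every $s$ with $A_s(b)=\psi(b)$ satisfies
$$A_s(y)-A_s(b)\ge\frac v6\,s^{1+v/4}\|d\|_j. \tag{4.8}$$
This is trivial for $s=0$. For $s=1$, (4.6) shows that the left side is at least $(\frac13-\frac18)\|d\|_j$. If $0<s<1$, stationarity in $s$ gives
$$\tilde l(b)=\Big(1+\frac v4\Big)s^{v/4}(h(b)-v),\qquad A_s(b)=\frac v4\,s^{1+v/4}(h(b)-v). \tag{4.9}$$
Since $A_s(b)\ge0$, we obtain $\tilde l(b)\ge0$. Then (4.7) gives $A_s(y)\ge\frac v2s^{1+v/4}$, whereas $A_s(b)\le\frac v4s^{1+v/4}$. As $\|d\|_j\le3/2$, (4.8) follows.

The derivative $\psi'(b;-d)$ is the maximum of $A_s(b)-A_s(y)$ over these active values of $s$. It is therefore nonpositive.

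Suppose next that $l(b)>0$. If $\tilde l\ne l$, then $\tilde l(b)\ge\eta/8$. If $\tilde l=l$, then $\tau>\eta/8$, and (Z1) for $b$ gives $l(b)\ge\tau^{n^2}/8$. In both cases $\tilde l(b)\ge\eta^C$. Hence $s=0$ is not active, and by (4.9) every active $s$ satisfies $s^{v/4}\ge\eta^C/2$. Thus $\frac v6s^{1+v/4}\ge e^{-CY_j}$, and (a) follows from (4.8) if $C_1$ is large.

For (b), note that $\tilde l(2x-a)\ge-l(a)\ge\eta/8$ and $h(2x-a)-v\le2$. The choice $s^{v/4}=\eta/32$ gives $\psi(2x-a)\ge s\eta/16\ge e^{-CY_j}$, which suffices if $C_1$ is large.

*Step 2: summation.* List the inequalities of all generations in their order as $l_0,l_1,\dots$, so that $l_\nu$ belongs to generation $j(\nu):=\lfloor\nu/(2n)\rfloor$. Let $\psi_\nu$ be the corresponding functions, and define
$$w_0:=1,\qquad w_{\nu+1}:=w_\nu\theta_{j(\nu)}^2,\qquad\phi_a:=\operatorname{dist}_0(\cdot,\Delta)+\sum_{\nu\ge0}w_\nu\psi_\nu .$$
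Since $S_{j+1}$ contains a $\|\cdot\|_j$-ball of radius $\eta_j$, we have $\|\cdot\|_{j+1}\le\|\cdot\|_j/\eta_j$. Thus, for any vector $d$, the numbers $\Lambda_\nu:=w_\nu\|d\|_{j(\nu)}$ satisfy
$$\Lambda_{\nu+1}\le\theta_{j(\nu)}\Lambda_\nu/8. \tag{4.10}$$
In particular, $\phi_a$ is finite and $C$-Lipschitz. It is nonnegative and vanishes at $a$.

Let $(b,d)\in\Gamma$. The distance term vanishes near $b$. Let $\nu^*\le\infty$ be the first index with $l_\nu(b)\ge0$. By Lemma 4.1(i) and induction, the hypotheses of (a) hold for every finite $\nu\le\nu^*$. If $\nu^*=\infty$, this gives $\phi_a'(b;-d)\le0$. Otherwise $l_{\nu^*}(b)>0$, because $b$ is interior to its cells. Then (a) and (4.10) give
$$\phi_a'(b;-d)\le-\theta_{j(\nu^*)}\Lambda_{\nu^*}+2\sum_{\nu>\nu^*}\Lambda_\nu\le-\frac57\,\theta_{j(\nu^*)}\Lambda_{\nu^*}.$$
Hence $\phi_a\in\mathcal M$.

*Step 3: growth.* Let $\|x-a\|\ge\rho_\mu$, and let $x'$ be the point where $[a,x]$ leaves $S_{J_\mu}$. By (Z2), $2x'-a\in[a,x]$, so $\phi_a(x)\ge\phi_a(2x'-a)$. If $x'\in\partial\Delta$, the distance term at $2x'-a$ is at least $\eta_0\ge\theta_0$. Otherwise $l_\nu(x')=0$ for some $\nu<2nJ_\mu$, and (b) gives $\phi_a(2x'-a)\ge w_\nu\theta_{j(\nu)}$. In both cases
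$$\phi_a(x)\ge\exp\Big(-4nC_1\sum_{j<J_\mu}Y_j\Big).$$
By (Z3), the sum is at most $2C_0\mu T_\mu$. Take $C_2:=8nC_0C_1$. ∎

**Theorem 4.5.** *Suppose that the integral in* (1.1) *is finite, and let $0<\varepsilon<1$. There exist a compact set $Z\subset\operatorname{int}\Delta$ with $|Z|\ge(1-\varepsilon)|\Delta|$ and a function $f:\mathbb R^n\times\mathbb N\to\mathbb R$ with bounded trajectories such that the following hold for $D_k=\mathbb R_+$ and every convex set $X\supseteq\Delta$:*

(i) *problem* (UP) *is of type $p$, and each $f(\cdot,k)$ is $C^\infty$ and strongly convex, with a constant depending on $k$;*

(ii) *$Z\subseteq E$;*

(iii) *$Z\cap W_{\mathbb L}=\emptyset$, and $Z\cap E^{(r)}=\emptyset$ for all $r$.*

*Proof.* Put $C_3:=9(C_2+1)$ and
$$T_\mu:=\min\big\{\mu^2,\lfloor p(e^{-\mu/9})/C_3\rfloor\big\}.$$
The hypothesis implies $p(t)\to\infty$ as $t\to0$. Moreover,
$$\frac\mu{18}\,p(e^{-\mu/9})^{1-n}\le\int_{e^{-\mu/9}}^{e^{-\mu/18}}\frac{dt}{t\,p(t)^{n-1}}.$$
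Hence (4.2) holds. Choose $\mu_0$ so large that $|Z|\ge(1-\varepsilon)|\Delta|$ and $16e^{-\mu/8}\le e^{-\mu/9}$ for $\mu\ge\mu_0$.

Let $q(x):=\|x-(4,\dots,4)\|^2/(32n)$, so that $q\le1/2$ on $\Delta$. For $(b,d)\in\Gamma$, (4.6) with $j=0$ gives $\sum_id_i\le-\|d\|_0/3$. Since $\langle b,d\rangle\ge-\|d\|_0$, it follows that
$$\langle\nabla q(b),d\rangle>0\quad\text{for all }(b,d)\in\Gamma. \tag{4.11}$$
For $a\in Z$ define
$$g_a:=\sum_{\mu\ge\mu_0}\frac1\mu\max\{0,\ \phi_a+\delta_\mu(q-1)\}.$$
These functions belong to $\mathcal M$, are equi-Lipschitz on bounded sets, and satisfy $g_a\ge0=g_a(a)$.

We estimate their modulus of convexity. Let $t=\|x-y\|\ge8\rho_\mu$. The part of the middle half of $[x,y]$ outside $a+\rho_\mu\mathbb B$ has length at least $t/4$. On that part, (4.5) shows that the maximum with index $\mu$ equals its second entry. There the distributional second derivative of $g_a$ along the segment, parametrized by arc length, is at least $\delta_\mu/(16n\mu)$. Consequently,
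$$\frac{g_a(x)+g_a(y)}2-g_a\Big(\frac{x+y}2\Big)=\frac12\int_0^t\min\{s,t-s\}\,g_a''(ds)\ge\frac{t^2\delta_\mu}{512\,n\mu}. \tag{4.12}$$
If $8\rho_{\mu_0}\le t\le1$, we use $\mu=\mu_0$ and $t^2\ge t^{p(t)}$. For smaller $t$, choose $\mu$ with $8\rho_\mu\le t<8\rho_{\mu/2}$. Then $t\le e^{-\mu/9}$, and so
$$t^2\delta_\mu/\mu\ge t^{\,9C_2T_\mu+11}\ge t^{\,C_3T_\mu}\ge t^{p(t)}.$$
Thus all the $g_a$ satisfy (2.1) on $\mathbb R^n$ with one constant $c$.

Choose a sequence $(a_k)$ in $Z$ that has every point of $Z$ as a cluster point, and put $G_k:=g_{a_k}+q/k$. By (4.11), $G_k'(b;-d)<0$ on the compact set $\Gamma$. By (F2), there is $\varepsilon_k\in(0,1/k)$ such that $G_k'(x;-d)<0$ whenever $(b,d)\in\Gamma$ and $\|x-b\|\le\varepsilon_k$. Let $F_k$ be the convolution of $G_k$ with a smooth probability density supported in $\varepsilon_k\mathbb B$. The functions $F_k$ are smooth and strongly convex. They are pointwise bounded in $k$, satisfy (2.1) with the same $c$, and obey
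$$\langle\nabla F_k(b),d\rangle>0\quad\text{for all }(b,d)\in\Gamma\text{ and all }k. \tag{4.13}$$
Put $f(\cdot,k^2):=F_k$, and $f(\cdot,k):=F_1$ when $k$ is not a square. This proves (i).

Let $a\in Z$ and $x\ne a$, and pass to a subsequence with $a_k\to a$. Along it, $F_k(a)\to0$. On the other hand, (4.12) applied to $[a_k,x]$, with a fixed large $\mu$, gives $\liminf F_k(x)=\liminf g_{a_k}(x)>0$. Hence $x\notin L(a)$, and (ii) follows.

Finally, let $a\in Z$, and choose $d$ by Lemma 4.3. By (4.13), a small step from $a$ in the direction $-d$ improves any given finite set of scenarios, so $a\notin E^{(r)}$. By (F1) we may differentiate $\Phi_\xi$ term by term, and we get $\Phi_\xi'(a;-d)<0$ for every weight $\xi\ne0$. Thus $a\notin W$. As in Example 3.3, $\mathrm{Lim}(f^x)=f(x,1)$ for every Banach–Mazur limit, so $W_{\mathbb L}=W$. This proves (iii). ∎

### 4.2. Sufficient condition and characterization

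In the next two lemmas, $\mathcal G$ is an arbitrary family of finite convex functions on $\mathbb R^n$, and $\preceq$ and $L$ are defined as in section 3 with $X=\mathbb R^n$. By convexity,
$$y\preceq z\ \Longrightarrow\ z\preceq z+s(z-y)\quad\text{for all }s\ge0. \tag{4.14}$$
For $\ell>0$ put
$$A(z,\ell):=(L(z)-z)\cap\ell\mathbb B,\qquad\Theta(z,\ell):=\frac{|A(z,\ell)|}{|\ell\mathbb B|}.$$
The set $A(z,\ell)$ is compact and convex and contains $0$. We have $\Theta\le1$, and convexity of $L(z)$ shows that $\Theta(z,\cdot)$ is nonincreasing. By (4.14),
$$z\preceq w\quad\text{for all }w\in z-A(z,\ell). \tag{4.15}$$

Call $(z,\ell)$ *stable* if $\Theta(z,\ell)>0$ and
$$\Theta(z',3\ell)\le2^{100n}\,\Theta(z,\ell)\quad\text{whenever }z\preceq z'\text{ and }\|z'-z\|\le2\ell.$$
For a stable pair, write $A=A(z,\ell)$, and let $\|\cdot\|_A$ be the norm with unit ball $A-A$. The *core* of the pair is
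$$Q(z,\ell):=z-\tfrac12(c_A+\operatorname{int}A)\subseteq z-A,$$
where $c_A$ is the centroid of $A$. The next lemma controls the directions from which a core can be dominated. It will allow a covering argument with cores of arbitrary shapes.

**Lemma 4.6.** *Let $(z,\ell)$ be stable, $w\in Q(z,\ell)$, and $a\preceq w$. Then $\|a-w\|_A\le C\|a-w\|/\ell$. If $L(a)=\{a\}$, then also $\ell\le C\|a-w\|$.*

*Proof.* For the first assertion we may assume $a\ne w$. Put $z':=w+\ell(w-a)/\|w-a\|$. By (4.14) and (4.15), $z\preceq w\preceq z'$, and $\|z'-z\|\le2\ell$. The set $H:=\operatorname{conv}((z+A)\cup\{z'\})$ lies in $z'+A(z',3\ell)$. Stability gives $|H|\le C|A|$.

The set $H$ contains the translates $z+\frac12A+\frac s2(z'-z)$, $0\le s\le1$. Two of them are disjoint when $|s-s'|\,\|z'-z\|_A>1$. Thus $H$ contains at least $\|z'-z\|_A$ disjoint translates, and so $\|z'-z\|_A\le C$. Since $\|w-z\|_A\le1$, we obtain $\|z'-w\|_A\le C$, which is the first assertion.

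If $\|a-w\|_A\le1/(2n+2)$, then (F3) gives $z-a\in\frac12(c_A+A)+\frac12(A-c_A)=A$. By (4.15), $L(a)$ then contains $L(z)$, which has positive measure. Hence $L(a)=\{a\}$ forces $\|a-w\|_A>1/(2n+2)$, and the second assertion follows from the first. ∎

**Lemma 4.7.** *Let $T\ge4$ be an even integer and $t_0:=2^{-2\mu}$. Suppose that $a\preceq z_0$, $\|z_0-a\|=t_0$, and $\Theta(z_0,t_0)\ge t_0^{nT}$. Then there are finitely many stable pairs $(z,s/T)$ with*
$$a\preceq z,\qquad s=\|z-a\|\in[2^{-3\mu},2^{-\mu}],$$
*such that the union of the intervals $[s,s+s/T]$ has measure at least $\mu/6$ with respect to $dt/t$.*

*Proof.* Put $J:=\mu T/2$. We construct $z_0\preceq z_1\preceq\dots\preceq z_J$, and write $t_j:=\|z_j-a\|$, $\ell_j:=t_j/T$, and $\Theta_j:=\Theta(z_j,\ell_j)$. By hypothesis, $\Theta_0\ge2^{-4nJ}$.

If $(z_j,\ell_j)$ is stable, put $z_{j+1}:=z_j+(z_j-a)/T$. By (4.14), $z_j\preceq z_{j+1}$, and so $z_j+A(z_j,\ell_j)\subseteq z_{j+1}+A(z_{j+1},2\ell_j)$. As $\ell_{j+1}\le2\ell_j$,
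$$\Theta_{j+1}\ge2^{-n}\Theta_j,\qquad\frac4{5T}\le\log\frac{t_{j+1}}{t_j}\le\frac1T.$$
If $(z_j,\ell_j)$ is not stable, let $z_{j+1}$ be a point $z'$ that violates the definition. Then $|t_{j+1}/t_j-1|\le2/T$ and $\ell_{j+1}\le3\ell_j$, so
$$\Theta_{j+1}\ge2^{100n}\Theta_j,\qquad\Big|\log\frac{t_{j+1}}{t_j}\Big|\le\frac4T.$$

Let $N$ be the number of unstable steps. Since $\Theta_J\le1$, we have $100N\le5J$. Thus the total variation of $\log t_j$ over the unstable steps is at most $0.1\mu$, while the stable steps increase $\log t_j$ by a total between $0.38\mu$ and $0.5\mu$. It follows that
$$t_j\in[t_0e^{-0.1\mu},t_0e^{0.6\mu}]\subseteq[2^{-3\mu},2^{-\mu}],\qquad\log(t_J/t_0)\ge0.28\mu.$$
The intervals between consecutive $t_j$ cover $[t_0,t_J]$. Those of the stable steps therefore cover a set of $dt/t$-measure at least $0.18\mu\ge\mu/6$. ∎

**Theorem 4.8.** *If* (UP) *is of type $p$ and* (1.1) *holds, then $|\partial E|=0$.*

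*Proof.* The boundary of a convex set is null. By Lemma 3.2, it suffices to show that $V:=E_0\cap B_0$ is null for each closed ball $B_0\subset\operatorname{int}X$.

*Step 1: localization.* Take a larger concentric closed ball $B_1\subset\operatorname{int}X$. By (F1), the functions in $\mathcal G$ have a common Lipschitz constant $M$ on $B_1$. Replace each $g$ by the function $x\mapsto\inf_{y\in B_1}\{g(y)+M\|x-y\|\}$. It is convex and $M$-Lipschitz on $\mathbb R^n$, and it agrees with $g$ on $B_1$. By convexity, every $a\in V$ still satisfies $L(a)=\{a\}$, and there is a unit vector $d$ with $a\preceq a+td$ for all $t\ge0$.

Let $t_0=2^{-2\mu}$ and $z_0=a+t_0d$, and let $T=T(\mu)$ be the least even integer with $T\ge2p(t_0)$. For large $\mu$ we have $z_0\in B_1$. By (2.1), $L(z_0)$ contains the ball of radius $c\,t_0^{p(t_0)}/M$ about $(a+z_0)/2$. Hence, for all large $\mu$ and uniformly in $a\in V$,
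$$\Theta(z_0,t_0)\ge\min\Big\{\frac12,\frac{c\,t_0^{p(t_0)}}{Mt_0}\Big\}^n\ge t_0^{nT}.$$
Thus Lemma 4.7 applies.

*Step 2: disjoint cores.* Consider all stable pairs $(z,\ell)$ with $z\in B_0+\mathbb B$ and $\ell\le1$. Successively for $\nu=0,1,\dots$, choose a maximal family of these pairs with $2^{-\nu-1}<\ell\le2^{-\nu}$ whose cores are disjoint from each other and from those already chosen. We obtain countably many pairs $(z^i,\ell^i)$, with sets $A^i$ and disjoint cores $Q^i$. These cores lie in a bounded set, so
$$\sum_i|Q^i|<\infty. \tag{4.16}$$
The core of every pair $(z,\ell)$ under consideration meets some $Q^i$ with $\ell^i\ge\ell/2$. Put $\gamma_i(a):=\|a-z^i\|_{A^i}$.

*Step 3: counting.* Fix a large $\mu$ with $T\le2^\mu$, and let $a\in V$. Let $(z,\ell)=(z,s/T)$ be one of the pairs in Lemma 4.7. Choose $i$ with $\ell^i\ge\ell/2$ and a point $w\in Q(z,\ell)\cap Q^i$. Then $a\preceq z\preceq w$ and $\|a-w\|\le2s$. Lemma 4.6, applied to $(z^i,\ell^i)$, gives
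$$\ell^i\le Cs,\qquad\gamma_i(a)\le1+Cs/\ell^i\le Cs/\ell^i\le CT.$$
In particular, $i$ belongs to
$$I_\mu:=\{i:2^{-4\mu-1}\le\ell^i\le C2^{-\mu}\}.$$
Every $t\in[s,s+\ell]$ satisfies
$$\big|\,t-\|a-z^i\|\,\big|\le2\ell+\ell^i\le5\ell^i,\qquad\frac1t\le\frac C{\ell^i\gamma_i(a)}.$$
Therefore the union of all the intervals assigned to one index $i$ has $dt/t$-measure at most $C/\gamma_i(a)$. By Lemma 4.7,
$$\mu\le C\sum_{i\in I_\mu}\frac{\mathbf 1_{\{\gamma_i\le CT\}}(a)}{\gamma_i(a)}\qquad\text{for all }a\in V. \tag{4.17}$$
Since $n\ge2$, homogeneity and (F3) give
$$\int_{\{\gamma_i\le CT\}}\frac{da}{\gamma_i(a)}=\frac n{n-1}(CT)^{n-1}|A^i-A^i|\le CT^{n-1}|Q^i|.$$
Applying Markov's inequality to the right side of (4.17), we obtain
$$|V|\,\mu\,T(\mu)^{1-n}\le C\sum_{i\in I_\mu}|Q^i|. \tag{4.18}$$

Because $\mu$ runs over powers of $2$, each $i$ belongs to at most $C$ of the sets $I_\mu$. By (4.16), the right sides of (4.18) have a finite sum. On the other hand, $T(\mu)\le3p(2^{-2\mu})$, so
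$$\int_{2^{-4\mu}}^{2^{-2\mu}}\frac{dt}{t\,p(t)^{n-1}}\le C\mu\,T(\mu)^{1-n}.$$
Thus (1.1) gives $\sum_\mu\mu\,T(\mu)^{1-n}=\infty$. The omitted terms, those with $T(\mu)>2^\mu$, have a finite sum. Hence $|V|=0$. ∎

Combining the two parts gives the main result.

**Theorem 4.9.** *Let $n\ge2$, and let $p:(0,1]\to[2,\infty)$ be nonincreasing. Consider the problems* (UP) *of type $p$, with bounded trajectories, on convex subsets of $\mathbb R^n$ with nonempty interior. The following statements are equivalent:*

(i) $\displaystyle\int_0^1\frac{dt}{t\,p(t)^{n-1}}=\infty$.

(ii) *In every such problem, the boundary of the efficient set has measure zero.*

(iii) *In every such problem, almost every efficient solution minimizes a nonzero weighted sum of at most $n+1$ scenarios.*

(iv) *In every such problem, almost every efficient solution belongs to $E^{(r)}$ for some $r$.*

(v) *In every such problem, almost every efficient solution belongs to $W_{\mathbb L}$.*

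*Proof.* Theorem 4.8 gives (i)⇒(ii), and Lemma 3.2 gives (ii)⇒(iii). Statement (iii) implies (iv) by Lemma 3.1, and it implies (v) because $W_{n+1}\subseteq W_{\mathbb L}$. If (i) fails, Theorem 4.5 shows that (iv) and (v) both fail. ∎

## 5. Applications

### 5.1. Regularized Pareto problems and finite scenario approximations

Let $D_k=\mathbb R^m_+$ and
$$f_i(x,k)=\varphi_i(x,k)+\beta\|x\|^2,\qquad i=1,\dots,m,$$
where $\beta>0$, each $\varphi_i(\cdot,k)$ is convex on $X$, and each $\varphi_i(x,\cdot)$ is bounded. No differentiability and no regularity in $k$ are assumed.

**Corollary 5.1.** *In this problem, almost every efficient solution belongs to $W_{n+1}$. If $X$ is bounded, then $|E\setminus E^{(r)}|\to0$ as $r\to\infty$.*

*Proof.* Condition (2.1) holds with $p\equiv2$ and $c=\beta/4$, so Theorem 4.9 applies. By Lemma 3.1, the sets $E\setminus E^{(r)}$ are measurable and decrease, and their intersection is null by Theorem 4.9(iv). ∎

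The common constant $\beta$ matters. In Theorem 4.5 with $X=\Delta$, each scenario is strongly convex, yet $|E|\ge(1-\varepsilon)|X|$ and $|E^{(r)}|\le\varepsilon|X|$ for every $r$.

### 5.2. Strictly positive weights and Bayes decisions

The next result is a measure-theoretic counterpart, in the decision space, of the density theorem in [1].

**Corollary 5.2.** *Let* (UP) *be of type $p$, and assume* (1.1). *Almost every $a\in E$ has the following property: for each weight $\xi$ there is a weight $\zeta$, with at most $n$ nonzero terms, such that $a$ minimizes $\Phi_{\xi+\zeta}$. In particular, if $D_k=\mathbb R^m_+$ for all $k$, almost every efficient solution minimizes a weighted sum in which all coefficients are strictly positive.*

*Proof.* By Theorem 4.8, we may assume $a\in\operatorname{int}E$. Take $v\in\partial\Phi_\xi(a)$, and take $g_i$ and $v_i\in\partial g_i(a)$ as in (3.1). The $v_i$ positively span $\mathbb R^n$. By the conic form of Carathéodory's theorem, $-v=\sum_i\lambda_iv_i$ with $\lambda_i\ge0$ and at most $n$ nonzero coefficients. Then $a$ minimizes $\Phi_\xi+\sum_i\lambda_ig_i$. For the last assertion, take $\xi_k=2^{-k}(1,\dots,1)$. ∎

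When $m=1$ and $D_k=\mathbb R_+$, one can read $f(x,k)$ as the risk of decision $x$ in state $k$. Then $E$ is the set of admissible decisions, and $W$ is the set of Bayes decisions for countably additive priors. For risks of type $p$ satisfying (1.1), almost every admissible decision is Bayes for a prior with at most $n+1$ atoms, and also for a prior with full support. If (1.1) fails, Theorem 4.5 gives smooth risks of type $p$ on a simplex for which all but an arbitrarily small fraction of the decisions are admissible and not Bayes.
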